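\documentclass[1p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rms}[1]{[\![#1]\!]}

\begin{document}

\begin{frontmatter}

\title{Why a coarse adjoint suffices: a Cauchy law for the dual weighted
residual estimator of wide Deep Ritz networks trained with stochastic gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{dual weighted residual estimator} has been observed to follow the goal
error of \emph{Deep Ritz} networks even if the adjoint problem has only a handful
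of unknowns. We show that sampling noise produces this effect. We consider
sufficiently wide tanh networks in tangent kernel scaling, trained for
sufficiently many stochastic gradient steps on a penalized Laplace or Stokes
energy, and a nondegenerate goal functional that is bounded on $H^1$. As the step
size tends to zero, so does the mean square error. Nevertheless, the effectivity
indices obtained with one fixed adjoint approximation become Cauchy distributed,
with a centre and a width that differ from one and zero by a multiple of the
adjoint error. No saturation assumption is made. An adjoint trained in the same
architecture gives an asymptotically exact estimator in every dimension. If
instead the Laplace energy is integrated exactly, then for Baire-generic data the
effectivity index approaches any prescribed number along suitable runs. For
general architectures with bounded derivatives we bound the noise-weighted
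frequency of inaccurate estimates, without assuming convexity.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The \emph{Deep Ritz} method~\cite{EYu} approximates the solution $u$ of an
elliptic problem by a network $u_\theta$ that is trained on a Monte Carlo
quadrature of the energy. Minakowski and Richter~\cite{MR} proposed to monitor the
training with the \emph{dual weighted residual} (DWR) estimator of Becker and
Rannacher~\cite{BR}. The error $J(u-u_\theta)$ in a goal functional equals the
residual of $u_\theta$ tested with an adjoint solution $z$. Replacing $z$ by an
approximation $\tilde z$ gives a computable number $\eta$. In their experiments,
$\eta$ followed the error through the whole training, although $\tilde z$ was
computed once and on a very coarse mesh. They suggested $\eta$ as a stopping
criterion for any architecture and any training procedure.

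Govoeyi and Richter~\cite{GR} describe this observation as surprising. They
report the same behaviour for an adjoint taken from the network set of the primal
solution, and they call the resulting estimator heuristic. Our aim is to prove
these observations in a setting where the training can be followed from the
start, and to decide whether they depend on the training method.

\paragraph{The saturation problem}
An estimator is reliable and efficient if
\begin{equation}\label{sat}
  |J(u-u_\theta)-\eta|<\delta\,|J(u-u_\theta)|
\end{equation}
for some $\delta<1$. The left side is at most the product of the primal and the
adjoint energy error. The difficulty is the right side, a signed quantity that
can be arbitrarily small compared with the energy error. In finite element
theory, inequalities of the type~\eqref{sat} are therefore imposed as a
\emph{saturation assumption}~\cite{ELW}, and they can fail~\cite{NVV}. The
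convergence theory for goal oriented adaptivity in~\cite{MS,FPZ} avoids the
question by working with upper bounds. For networks there are a posteriori bounds
in norms, see e.g.~\cite{FR}, and a priori bounds~\cite{MZ}, some of which include
the optimization error~\cite{JWYZ}. We know of no proof of~\eqref{sat} for trained
networks.

\paragraph{Main results}
The sampled Deep Ritz gradient does not vanish at the exact solution. Stochastic
gradient descent with step size $\tau$ therefore keeps the goal error fluctuating
on the scale $\sqrt\tau$. Once the energy error has come down to the same scale,
these fluctuations supply the missing lower bound.

Theorem~\ref{thm:main} makes this precise for finite tanh networks in tangent
kernel scaling, with all weights trained from a random initialization. It applies
on Lipschitz domains in any dimension and to all square integrable data, provided
that the number of steps and the width are large enough in terms of $\tau$. The
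functional must be bounded on $H^1$ and nondegenerate. For the Laplace problem
with a nonconstant solution, this excludes at most one line of functionals. For
fixed $\tilde z$ and $\tau\to0$, the empirical distribution of the effectivity
indices $\eta/J(u-u_\theta)$ of a single run converges to a Cauchy distribution.
Its centre $\mu$ and width $\beta$ satisfy
\[
  (\mu-1)^2+\beta^2=\varepsilon^2,\qquad \varepsilon\le C\|z-\tilde z\| .
\]
Thus~\eqref{sat} fails for a limiting fraction of at most $\varepsilon/\delta$ of
the steps, although the network error tends to zero and $\tilde z$ is never
improved. The root mean squares of estimator and goal error agree in the limit up
to a factor in $[1-\varepsilon,1+\varepsilon]$. If $\tilde z$ is trained in the
same way as $u_\theta$, the effectivity index tends to one
(Corollary~\ref{cor:network}).

The noise is essential. For the same networks with exactly integrated gradients,
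and for Baire-generic data of the Laplace problem, there are runs in which the
effectivity index stays close to any prescribed number during the entire second
half of the training (Theorem~\ref{thm:exact}). So the quality of the estimator
does depend on the training method.

Two results hold for general architectures with bounded derivatives.
Theorem~\ref{thm:freq} bounds the noise-weighted frequency of violations
of~\eqref{sat} in terms of the ratio between error and noise level.
Theorem~\ref{thm:cauchy} gives the Cauchy law whenever this ratio is bounded and
the tangent kernels have an injective, nondegenerate limit.

\paragraph{Origin of the techniques}
Gaussian fluctuations of stochastic approximation near a nondegenerate minimizer
are classical~\cite{Fabian,KY}. Here the limiting Hessian is compact and has no
spectral gap. The proof of Theorem~\ref{thm:freq} is modelled on Tanaka's
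formula~\cite{RY}, and the balance between noise and dissipation that we use is
of the type studied in~\cite{Yaida}. The linearization of wide networks goes back
to~\cite{JGH,COB}, and the comparison with a sampled reference parameter
follows~\cite{JT}.

\paragraph{Outline of the article}
Section~\ref{sec:setup} fixes the problems, the training and the estimator.
General networks are treated in Section~\ref{sec:general} and wide networks in
Section~\ref{sec:wide}. Section~\ref{sec:exact} concerns training without noise,
and Section~\ref{sec:conc} states what remains open.

\section{Deep Ritz approximation and error estimator}\label{sec:setup}

\subsection{Energy and quadrature}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain, let
$f\in L^2(\Omega)^c$ and $g\in L^2(\partial\Omega)^c$, and fix $\lambda>0$. On
$V=H^1(\Omega)^c$ we consider
\[
  a(v,w)=(\nabla v,\nabla w)+\lambda\langle v,w\rangle_{\partial\Omega},\qquad
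  F(w)=(f,w)+\lambda\langle g,w\rangle_{\partial\Omega}.
\]
The Laplace problem is the case $c=1$. For the Stokes problem, $c=d$ and a fixed
positive multiple of $(\operatorname{div}v,\operatorname{div}w)$ is added to $a$,
as in~\cite{MR}. We equip $V$ with the inner product $a$ and write $\|\cdot\|$
for the energy norm. Throughout, $u$ is the minimizer of
$\frac12a(v,v)-F(v)$. As in~\cite{GR}, errors are measured against this function.

In step $k$, a fixed number of interior points and a fixed number of boundary
points are drawn uniformly and independently of everything else. Let $a_k$ and
$F_k$ be the resulting Monte Carlo approximations of $a$ and $F$. Put
$\W=C^1(\bar\Omega)^c$ and denote the norm of its dual $\W'$ by $\|\cdot\|_*$.
Then
\begin{equation}\label{moments}
  \E\|a_k(v,\cdot)\|_*^2\le C\|v\|^2\quad\forall v\in V,\qquad
  \E\|F_k\|_*^2\le C .
\end{equation}
The sampled residuals of the exact solution,
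\[
  Z_k:=a_k(u,\cdot)-F_k\in\W',
\]
are independent, identically distributed and centred. Their covariance is
$q(\phi,\psi):=\E\,Z_k(\phi)Z_k(\psi)$. For symmetric bilinear forms we abbreviate
$q(\phi)=q(\phi,\phi)$.

\subsection{Training}

A network is a differentiable map $\theta\mapsto u_\theta\in\W$ on a Euclidean
parameter space. Let $D_\theta$ be its derivative and $D_\theta'$ the transpose of
$D_\theta$. The \emph{tangent kernel} is $K_\theta=D_\theta D_\theta':\W'\to\W$.
More generally, we call $K=DD'$ a \emph{kernel} if $D$ is a bounded operator from
a Hilbert space into $\W$. We identify $w\in V$ with $a(w,\cdot)\in\W'$. A kernel
then acts as a nonnegative self-adjoint operator on $V$, and
$a(K\varphi,w)=\varphi(Kw)$ for $\varphi\in\W'$.

Write $e_k=u-u_{\theta_k}$, $D_k=D_{\theta_k}$ and $K_k=K_{\theta_k}$. Stochastic
gradient descent on the sampled energy reads
\begin{equation}\label{sgd}
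  \theta_{k+1}=\theta_k-\tau G_k,\qquad
  G_k=D_k'\big(Z_k-a_k(e_k,\cdot)\big).
\end{equation}
By $\E_k$ we denote the expectation conditional on everything that precedes the
samples of step $k$. Then $\bar G_k:=\E_kG_k=-D_k'e_k$ is the gradient of
$\frac12\|u-u_\theta\|^2$ at $\theta_k$. The symbols $O_P$ and $o_P$ refer to
boundedness and convergence in probability.

\subsection{The dual weighted residual estimator}

Let $J\in V'$ be nonzero, and let $z\in V$ solve $a(v,z)=J(v)$ for all $v\in V$.
For an approximation $\tilde z\in V$, the goal error, the estimator and the
effectivity index are
\begin{equation}\label{estimator}
  \begin{gathered}
  X_k=J(e_k)=a(e_k,z),\qquad
  \eta_k=F(\tilde z)-a(u_{\theta_k},\tilde z)=a(e_k,\tilde z),\\
  \eff_k=\eta_k/X_k ,
  \end{gathered}
\end{equation}
with $\eff_k=0$ if $X_k=0$. The main example is $\tilde z=P_Hz$, where $P_H$ is the
Ritz projection onto a coarse finite element space $V_H\subset V$.

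\begin{remark}[Model error]
The estimator in~\cite{MR} refers to the solution of the problem without penalty.
It is also a continuous affine function of $u_\theta$. Error and estimator then
have the form~\eqref{estimator}, with a suitable $\tilde z$, up to two additive
constants. These are the model error and its estimate, and they do not depend on
the network or its training.
\end{remark}

\section{A posteriori error estimation for general networks}\label{sec:general}

\subsection{The frequency of inaccurate estimates}

For a run of $n$ steps and random numbers or vectors $b_k$ we write
$\rms b^2=\frac1n\sum_{k<n}\E|b_k|^2$, using the energy norm for elements of $V$.
Let $\sigma_k^2=\E_k|G_k-\bar G_k|^2$.

\begin{theorem}[Frequency of inaccurate estimates]\label{thm:freq}
Let $\|z\|=1$ and $M\ge1$. Assume that $\sigma_k\le M$ and that, on a convex set
containing the iterates,
\[
  \|u-u_\theta\|\le M,\qquad\|D_\theta\|\le M,\qquad
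  \|D_\theta-D_{\theta'}\|\le M|\theta-\theta'|,
\]
where $D_\theta$ is regarded as a map into $V$. Let $\tau\le1/(2M^2)$, and let
$\sigma>0$ satisfy $\frac1n\sum_{k<n}\E\sigma_k^2\le\sigma^2$ and
$\E\|e_0\|^2\le n\tau^2\sigma^2$. Put
\[
  \nu_k=\min\Big\{1,\ \sigma^{-1}\E_k\big|J\big(D_k(G_k-\bar G_k)\big)\big|\Big\}.
\]
Then for every $\tilde z\in V$ and $\delta>0$ it holds
\[
  \frac1n\sum_{k<n}\E\Big[\nu_k^2\,\mathbf 1_{\{|X_k-\eta_k|\ge\delta|X_k|\}}\Big]
  \le C\,\frac{\|z-\tilde z\|}{\delta}\Big(1+\frac{\rms e}{\sigma\sqrt\tau}\Big)
  +C\Big(\sqrt\tau+\frac1{\sqrt n}\Big),
\]
where $C$ depends on $M$ only.
\end{theorem}

The weight $\nu_k$ is the share of the gradient noise that acts on the goal
functional. If $\nu_k\ge\nu>0$, division by $\nu^2$ bounds the expected fraction of
steps that violate~\eqref{sat}. Neither the number of parameters nor a condition
number enters the constant.

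\begin{proof}
Replacing $\tilde z$ by $z-(z-\tilde z)/\delta$, we may take $\delta=1$. We may
also assume $\epsilon:=\|z-\tilde z\|\le1$, since $\nu_k\le1$. Put
$Y_k=a(e_k,z-\tilde z)$, $t=\sigma\sqrt\tau$ and $s=\sigma\tau$, so that
$s^2=\tau t^2$.

The gradient of $\frac12\|u-u_\theta\|^2$ has Lipschitz constant $2M^2$. Hence
\[
  \E_k\|e_{k+1}\|^2\le\|e_k\|^2-\tau|\bar G_k|^2+2M^2\tau^2\sigma_k^2 .
\]
Let $\Delta_k=\theta_{k+1}-\theta_k$ and $b_k=M\tau|\bar G_k|+M\E_k|\Delta_k|^2$.
Since $|\bar G_k|\le M^2$ and $\sigma_k\le M$, we have
$b_k\le C\tau|\bar G_k|+C\tau^2\sigma_k$. Summation therefore gives
\begin{equation}\label{descent}
  \E\|e_n\|^2\le Cns^2,\qquad\rms{\bar G}\le Ct,\qquad
  \rms\Delta\le Cs,\qquad\rms b\le C\tau t .
\end{equation}
By Taylor's formula, $X_{k+1}=X_k+A_k+A_k'$ with $A_k=\tau J(D_kG_k)$ and
\[
  |\E_kA_k|+\E_k|A_k'|\le b_k,\qquad|\E_kY_{k+1}-Y_k|\le\epsilon b_k .
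\]

For $x\in\R$ and $r>0$ define
\[
  \Psi(x,r)=\begin{cases}\frac12(x^2+r^2)&\text{if }|x|\le r,\\
  |x|\,r&\text{if }|x|>r.\end{cases}
\]
This function is convex in each variable, with $|\partial_x\Psi|\le r$,
$\partial_x^2\Psi=\mathbf 1_{\{|x|<r\}}$ and $\partial_r\Psi=\max\{|x|,r\}$. We
follow $\Psi(X_k,r_k)$ for $r_k=|Y_k|+s$ and change one argument at a time.

Let $h(y)=y^2/2$ for $0\le y\le s$, continued linearly for $y>s$. If $|x|\le r-s$,
then $\Psi(x+y,r)-\Psi(x,r)-\partial_x\Psi(x,r)y\ge h(|y|)$. Moreover,
$\E_k|A_k|\ge\frac12\E_k|A_k-\E_kA_k|\ge\frac12s\nu_k$. Jensen's inequality for $h$
now yields
\begin{equation}\label{tanaka1}
  \E_k\Psi(X_{k+1},r_k)-\Psi(X_k,r_k)\ge
  \tfrac18s^2\nu_k^2\,\mathbf 1_{\{|X_k|\le|Y_k|\}}-r_kb_k .
\end{equation}
For the second argument we use convexity in $r$, the fact that $\partial_r\Psi$ is
$1$-Lipschitz in $x$, and $\E_kr_{k+1}-r_k\ge-\epsilon b_k$. As
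$|X_{k+1}-X_k|\,|r_{k+1}-r_k|\le M^2\epsilon|\Delta_k|^2$, we obtain
\begin{equation}\label{tanaka2}
  \E_k\big[\Psi(X_{k+1},r_{k+1})-\Psi(X_{k+1},r_k)\big]\ge
  -\epsilon(|X_k|+r_k)b_k-M^2\epsilon\,\E_k|\Delta_k|^2 .
\end{equation}
Finally, $0\le\Psi(x,r)\le|x|r+r^2$ and~\eqref{descent} imply
$\E\Psi(X_n,r_n)\le Cns^2(\epsilon+n^{-1/2})$. We sum~\eqref{tanaka1}
and~\eqref{tanaka2} over $k<n$, take expectations and divide by $ns^2$. By the
Cauchy--Schwarz inequality and~\eqref{descent}, the left side of the assertion is
at most
\[
  C\Big(\epsilon+n^{-1/2}+\frac{\rms r+\epsilon\rms X}{t}\Big).
\]
It remains to insert $\rms X\le\rms e$, $\rms r\le\epsilon\rms e+s$ and
$s/t=\sqrt\tau$.
\end{proof}

\subsection{The distribution of the effectivity index}

The fluctuations of the error will be described by the following form. For a
kernel $K$ and $w,w'\in V$ let
\[
  S_T(w,w')=\int_0^Tq\big(Ke^{-tK}w,Ke^{-tK}w'\big)\dd t,\qquad S=S_\infty .
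\]

\begin{lemma}[Covariance form]\label{lem:S}
For every kernel $K=DD'$ and $w\in V$ it holds $S(w)\le\frac12c_K\|w\|^2$, where
$c_K=\E|D'Z_0|^2<\infty$. If $q(\phi)\le c_q\|\phi\|^2$ for all $\phi\in\W$, then
also
\begin{equation}\label{super}
  S(z-P_Hz)\le\frac{c_q}2\,\|z-P_Hz\|^2\sup_{|\xi|\le1}\|(I-P_H)D\xi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=D'D\ge0$ and $\xi=D'Z_0$. Then $Z_0(Ke^{-tK}w)=a(De^{-tA}\xi,w)$. The square
of this number is at most $\|w\|^2\langle Ae^{-2tA}\xi,\xi\rangle$, whose integral
over $t>0$ is at most $\frac12\|w\|^2|\xi|^2$. This proves the first bound. Under
the additional assumption,
\[
  S(w)\le c_q\int_0^\infty\|Ke^{-tK}w\|^2\dd t=\frac{c_q}2\,a(Kw,w)
  =\frac{c_q}2\sup_{|\xi|\le1}a(D\xi,w)^2,
\]
and Galerkin orthogonality gives~\eqref{super}.
\end{proof}

The additional assumption holds if $\nabla u$, $f$ and $g$ are bounded. We call
$J$ \emph{nondegenerate} if $S(z)>0$, and in that case we define
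\begin{equation}\label{parameters}
  \mu=\frac{S(z,\tilde z)}{S(z)},\qquad
  \beta=\Big(\frac{S(\tilde z)}{S(z)}-\mu^2\Big)^{1/2},\qquad
  \varepsilon=\Big(\frac{S(z-\tilde z)}{S(z)}\Big)^{1/2}.
\end{equation}
Then $(\mu-1)^2+\beta^2=\varepsilon^2$, and Lemma~\ref{lem:S} gives
\begin{equation}\label{epsbound}
  \varepsilon\le\Big(\frac{c_K}{2S(z)}\Big)^{1/2}\|z-\tilde z\| .
\end{equation}
Multiplying both numbers of quadrature points by the same factor only rescales
$q$ and leaves~\eqref{parameters} unchanged. In the following, $\Xi$ is a standard
Cauchy variable. The addition formula for the arctangent shows that
\begin{equation}\label{tail}
  \Prob\big(|\mu+\beta\Xi-1|\ge\delta\big)
  =\frac1\pi\arctan\frac{2\beta\delta}{\delta^2-\varepsilon^2}
  \le\frac{2\varepsilon}{\pi\delta}\qquad\text{for }\delta>\varepsilon .
\end{equation}

\begin{theorem}[Cauchy law at the noise level]\label{thm:cauchy}
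Consider a sequence of runs of~\eqref{sgd} with $\tau\to0$ and deterministic
starting points $\theta_0$. The networks may change along the sequence, while the
problem, the numbers of quadrature points, $z$ and $\tilde z$ are fixed. Assume
that, with fixed $M$ and $\Lambda$,
\begin{itemize}
\item[(a)] $D_\theta$, as a map into $\W$, is bounded by $M$ and $M$-Lipschitz on
  the ball $|\theta-\theta_0|\le1$,
\item[(b)] $\|e_0\|\le\Lambda\sqrt\tau$,
\item[(c)] $K_{\theta_0}\to K$ in the norm of operators $\W'\to\W$, where $K$ is a
  kernel that is injective on $V$ and satisfies $S(z)>0$.
\end{itemize}
Then for every bounded continuous $\psi:\R\to\R$ and $T>0$ it holds
\[
  \limsup_{\tau\to0}\big|\E\psi(\eff_{\lfloor T/\tau\rfloor})-\E\psi(\mu+\beta\Xi)\big|
  \le c_T(\Lambda),\qquad\lim_{T\to\infty}c_T(\Lambda)=0 .
\]
The number $c_T(\Lambda)$ depends on the sequence only through $\Lambda$ and $K$.
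\end{theorem}

\begin{proof}
Fix $T$ and let $L=\lfloor T/\tau\rfloor$. Choose $\varrho$ such that
$\varrho/\sqrt\tau\to\infty$, so slowly that $\omega:=\|K_{\theta_0}-K\|+2M^2\varrho$
satisfies $\omega\varrho=o(\sqrt\tau)$. Let $L'$ be the minimum of $L$ and the first
index with $\|e_k\|+|\theta_k-\theta_0|>\varrho$. For $k<L'$ we have
$\|K_k-K\|\le\omega$ and $\E_k|G_k|^2\le C$. The probability that one of these steps
is longer than $1/2$ is $O(\tau)$. Outside this event, Taylor's formula gives
$e_{k+1}=(I-\tau K)e_k+\tau KZ_k+r_k$ with
\[
  r_k=\tau(K_k-K)Z_k-\tau K_k\big(a_k(e_k,\cdot)-e_k\big)-\tau(K_k-K)e_k
  +O(\tau^2|G_k|^2).
\]
The first two terms are martingale differences in $V$. By~\eqref{moments}, their
total variance over $k<L'$ is $O(\tau\omega^2)$. The norms of the third term sum to
$O(\omega\varrho)$, and those of the fourth to $O_P(\tau)$. Doob's inequality shows
that the partial sums of $r_k$ up to $L'$ are uniformly $o_P(\sqrt\tau)$.

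Define $\hat e_0=e_0$ and $\hat e_{k+1}=(I-\tau K)\hat e_k+\tau KZ_k$. By Doob's
inequality and the discrete Gronwall lemma,
\[
  \max_{k\le L}\|\hat e_k\|=O_P(\sqrt\tau),\qquad
  \max_{k\le L'}\|e_k-\hat e_k\|=o_P(\sqrt\tau).
\]
Further, $\theta_{L'}-\theta_0$ is the sum of $\tau\sum_{k<L'}D_k'e_k$ and a stopped
martingale with variance $O(\tau)$. Hence
$\|e_{L'}\|+|\theta_{L'}-\theta_0|=O_P(\sqrt\tau)$, and $L'=L$ with probability
tending to one. For every $w\in V$ it follows that
\[
  \frac{a(e_L,w)}{\sqrt\tau}=\frac{a(e_0,e^{-TK}w)}{\sqrt\tau}
  +\sqrt\tau\sum_{k<L}Z_k\big(K(I-\tau K)^{L-1-k}w\big)+o_P(1).
\]
The summands are independent, centred and bounded by $C\|Z_k\|_*$. So Lindeberg's
condition holds, and the second term converges in distribution to a centred normal
variable with variance $S_T(w)$. By linearity in $w$, this convergence is joint for
$w=z$ and $w=\tilde z$.

The first term is deterministic and bounded by $\Lambda\|e^{-TK}w\|$. This bound
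tends to zero for $T\to\infty$, because $K$ is injective. Thus all limit laws of
$(X_L,\eta_L)/\sqrt\tau$ are close, uniformly for large $T$, to the law of a centred
Gaussian pair $(X,\eta)$ with covariance given by $S$. We can write
$\eta=\mu X+\beta X'$ with an independent copy $X'$ of $X$. Since $X\ne0$ almost
surely and $X'/X$ is standard Cauchy, the continuous mapping theorem completes the
proof.
\end{proof}

\section{Wide networks and their training}\label{sec:wide}

We now verify these assumptions for a concrete class of networks, starting from
the initialization.

\subsection{Architecture}

Let $B(x;\vartheta)$ be a fully connected network of fixed depth and size with one
output neuron, in which every neuron has a bias and the activation $\tanh$. For
$p=(b,\vartheta)$ with $b\in\R^c$ put $\Phi(p)=b\,B(\cdot\,;\vartheta)$. For even $m$
we consider
\begin{equation}\label{net}
  u_\theta=\frac1{\sqrt m}\sum_{j=1}^m(-1)^j\,\Phi(p_j),\qquad
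  \theta=(p_1,\dots,p_m).
\end{equation}
If $B$ is a single neuron, this is the usual network with one hidden layer.
Initially, $p_{2j-1}=p_{2j}$, and these $m/2$ vectors are independent and uniformly
distributed in the unit ball. Hence $u_{\theta_0}=0$. All parameters are trained.

Let $p$ be uniform in the unit ball, and let $\Phi_p$ be the derivative of $\Phi$
at $p$. We introduce the kernel $K=\E[\Phi_p\Phi_p']$ and the Hilbert space
\[
  \Hc=\big\{\E[\Phi_p\,\zeta(p)]:\ \E|\zeta(p)|^2<\infty\big\}=K^{1/2}V,
\]
normed by the least possible value of $(\E|\zeta(p)|^2)^{1/2}$. From now on, $S$
and the numbers~\eqref{parameters} refer to this kernel.

\begin{lemma}[Properties of the networks]\label{lem:net}
The elements of $\Hc$ are analytic in $\Omega$, and $\Hc$ is continuously and densely
embedded in $H^s(\Omega)^c$ for every integer $s\ge1$. On $V$, the operator $K$ is
compact and injective. Further, $\|D_{\theta_0}\|\le C$ and
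$\E\|K_{\theta_0}-K\|^2\le C/m$. There is an exponent $\gamma\ge4$, depending only on
the architecture of $B$, such that the second derivative of
$\theta\mapsto u_\theta\in\W$ satisfies
\begin{equation}\label{curvature}
  \|\partial_\theta^2u_\theta\|\le C\rho^{\gamma/2-2}m^{-1/2}\qquad
  \text{for }|\theta-\theta_0|\le2\rho,\ \rho\ge1 .
\end{equation}
For one hidden layer one can take $\gamma=8$.
\end{lemma}

\begin{proof}
By compactness, the components of $\Phi_p$ extend holomorphically and boundedly to
one complex neighbourhood of $\bar\Omega$, uniformly for $|p|\le1$. This gives
analyticity, the embeddings and the compactness of $K$.

For the density we follow the standard argument, see~\cite{Pinkus}. It suffices to
consider one component. A functional on $H^s$ that vanishes on $\Hc$ vanishes on
$B(\cdot\,;\vartheta)$ for small $\vartheta$, and by analyticity for all
$\vartheta$. Taking small weights after the first layer and rescaling, we see that
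it vanishes on all functions $\tanh(y\cdot x+y_0)$. Differentiation in $y$ at $y=0$
shows that it vanishes on all polynomials, so it is zero. Density in $V$ implies
that $K$ is injective.

The bound on $D_{\theta_0}$ is the Cauchy--Schwarz inequality. For $s>1+d/2$, the
operator $K_{\theta_0}$ is the mean of $m/2$ independent, uniformly bounded
Hilbert--Schmidt operators $(H^s)'\to H^s$ with expectation $K$. This gives the
variance bound. Finally, $\partial_\theta^2u_\theta$ is block diagonal, and the
second derivative of $\Phi$ grows polynomially in $|p|$. For a single neuron the
growth is quadratic.
\end{proof}

\begin{lemma}[Nondegeneracy for the Laplace problem]\label{lem:nondeg}
Consider the Laplace problem with a nonconstant solution $u$. Then
$\{w\in V:S(w)=0\}$ has dimension at most one, and its nonzero elements are
eigenfunctions of $K$.
\end{lemma}

\begin{proof}
Let $\phi\in\Hc$ satisfy $q(\phi)=0$. The quadrature points are independent, so
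both integrands of $Z_0(\phi)$ are constant almost everywhere:
\[
  \nabla u\cdot\nabla\phi-f\phi=c_1\ \text{in }\Omega,\qquad
  (u-g)\phi=c_2\ \text{on }\partial\Omega .
\]
Since $Z_0$ is centred, $|\Omega|c_1+\lambda|\partial\Omega|c_2=0$. Suppose that
$c_1=0$. Then $c_2=0$, and both identities also hold for $|\phi|$. Testing the
equation for $u$ with $|\phi|\arctan u\in V$ gives
\[
  \int_\Omega|\phi|\,\frac{|\nabla u|^2}{1+u^2}\dd x=0 .
\]
Thus the analytic function $\phi$ vanishes on a set of positive measure, and
$\phi=0$. So $\phi\mapsto c_1$ is injective on the null space of $q$ in $\Hc$. Now
$S(w)=0$ implies $q(Kw)=0$, and $K:V\to\Hc$ is injective. This proves the bound on
the dimension. The null space of $S$ is invariant under $e^{-tK}$, which gives the
last claim.
\end{proof}

\subsection{Error and effectivity during the training}

\begin{theorem}[Effectivity of a fixed adjoint]\label{thm:main}
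Train the networks~\eqref{net} by~\eqref{sgd} for an even number $n$ of steps, and
put $R=\tau\sqrt n$. Let $(\tau,n,m)$ run through a sequence with
\begin{equation}\label{regime}
  \tau\to0,\qquad R\to\infty,\qquad\frac{m\tau}{R^\gamma}\to\infty,\qquad
  \inf_{\|v\|_{\Hc}\le R}\|u-v\|=O(\sqrt\tau).
\end{equation}
Then
\begin{equation}\label{main:apriori}
  \frac1n\sum_{k<n}\|e_k\|^2=O_P(\tau).
\end{equation}
If $J$ is nondegenerate and $\tilde z\in V$ is fixed, then for every bounded
continuous $\psi$
\begin{equation}\label{main:cauchy}
  \frac1n\sum_{k<n}\psi(\eff_k)\to\E\psi(\mu+\beta\Xi)\qquad\text{in probability}.
\end{equation}
Moreover, the root mean squares $\bar X$ and $\bar\eta$ of $X_k$ and $\eta_k$ over
$n/2\le k<n$ satisfy, in probability,
\begin{equation}\label{main:rms}
  \frac{\bar X}{\sqrt\tau}\to S(z)^{1/2},\qquad
  \frac{\bar\eta}{\bar X}\to\Big(\frac{S(\tilde z)}{S(z)}\Big)^{1/2}
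  \in[1-\varepsilon,1+\varepsilon].
\end{equation}
\end{theorem}

Since $\Hc$ is dense in $V$, the conditions~\eqref{regime} can be met for every
$u$ by choosing first $n$ and then $m$ large enough in terms of $\tau$. Corner
singularities are therefore admissible. For $u\in\Hc$ it suffices that $n$ grows
slightly faster than $\tau^{-2}$ and $m$ slightly faster than $\tau^{-1}$.

\begin{proof}
\emph{Step 1: Initialization and localization.}
Write $D=D_{\theta_0}$. Choose $v=\E[\Phi_p\zeta(p)]$ with $\E|\zeta|^2\le R^2$ and
$\|u-v\|=O(\sqrt\tau)$. With the initial parameters, define
$\xi_j=(-1)^jm^{-1/2}\zeta(p_j)$. Then $\E|\xi|^2\le R^2$ and
$\E\|D\xi-v\|^2\le CR^2/m=o(\tau)$. For a large fixed $\Lambda_0$, the event
\[
  |\xi|\le\Lambda_0R,\qquad\|u-D\xi\|\le\Lambda_0\sqrt\tau,\qquad
  \|K_{\theta_0}-K\|\le\Lambda_0m^{-1/2}
\]
has probability as close to one as we wish. We condition on an initialization in
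this event. Constants may depend on $\Lambda_0$.

Choose $\rho$ such that $\rho/R\to\infty$, $\rho/R\le\tau^{-1/4}$ and
$m\tau/\rho^\gamma\to\infty$. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero
on $[2,\infty)$, and put
\[
  N(\theta)=\chi(|\theta-\theta_0|/\rho)\,\big(u_\theta-D(\theta-\theta_0)\big).
\]
By~\eqref{curvature}, for small $\tau$ and all $\theta$, with norms in $\W$,
\begin{equation}\label{nearlinear}
  \|N\|+\rho\|\partial_\theta N\|+\rho^2\|\partial_\theta^2N\|\le\sqrt\tau .
\end{equation}
We replace the network by $D(\theta-\theta_0)+N(\theta)$, keep the notation, and
perform $2n$ steps. The two iterations coincide as long as
$|\theta_k-\theta_0|<\rho$. Step 2 shows that this holds for all $k\le2n$ with
probability tending to one.

\emph{Step 2: The training reaches the noise level.}
Let $h_k=\theta_k-\theta_0-\xi$. Then
\[
  D_kh_k=-e_k+(u-D\xi)-N(\theta_k)+\partial_\theta N(\theta_k)h_k .
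\]
On the support of $N$ we have $|h_k|\le3\rho$. So the last three terms are
$O(\sqrt\tau)$, and
$\bar G_k\cdot h_k=-a(e_k,D_kh_k)\ge\frac34\|e_k\|^2-C\tau$. Together with
$\E_k|G_k|^2\le C(1+\|e_k\|^2)$ this gives, for small $\tau$,
\[
  \E_k|h_{k+1}|^2\le|h_k|^2-\tau\|e_k\|^2+C\tau^2 .
\]
Since $|h_0|^2\le CR^2=Cn\tau^2$, summation yields
\begin{equation}\label{floor}
  \sum_{k<2n}\E\|e_k\|^2\le Cn\tau .
\end{equation}
In addition, $|h_k|^2+C(2n-k)\tau^2$ is a nonnegative supermartingale. Its maximal
inequality shows that $\max_{k\le2n}|\theta_k-\theta_0|=O_P(R)=o_P(\rho)$. This
justifies the localization and proves~\eqref{main:apriori}.

\emph{Step 3: The empirical distribution.}
Let $\psi_k=\psi(\eff_k)-\E\psi(\mu+\beta\Xi)$, fix $\Lambda$ and $T$, and put
$L=\lfloor T/\tau\rfloor$. By~\eqref{nearlinear}, assumptions (a) and (c) of
Theorem~\ref{thm:cauchy} hold for every choice of starting points. The iteration is
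a Markov chain. Hence
\[
  |\E_k\psi_{k+L}|\le c_T(\Lambda)+o(1)\qquad\text{on }\{\|e_k\|\le\Lambda\sqrt\tau\},
\]
uniformly in $k$ and in the state. Indeed, a sequence of states that violates this
bound would contradict Theorem~\ref{thm:cauchy}. For $j\le k$ we have
$\E[\psi_j\psi_{k+L}]=\E[\psi_j\E_k\psi_{k+L}]$. With~\eqref{floor} and Markov's
inequality we get
\[
  \E\Big(\frac1n\sum_{k<n}\psi_k\Big)^2\le
  C\Big(\frac Ln+c_T(\Lambda)+o(1)+\frac1{\Lambda^2}\Big).
\]
Here $L/n\to0$. Letting first $\tau\to0$, then $T\to\infty$ and then
$\Lambda\to\infty$ proves~\eqref{main:cauchy}.

\emph{Step 4: The mean squares.}
Fix $w\in V$ and $T>0$, and put $w_t=e^{-tK}w$. The bounded form
$Q(v,v')=\int_0^Ta(v,w_t)\,a(v',w_t)\dd t$ satisfies
\begin{equation}\label{lyapunov}
  2Q(v,Kv)=a(v,w)^2-a(v,w_T)^2,\qquad\E\,Q(KZ_k)=S_T(w).
\end{equation}
Let $\varphi_k=Z_k-a_k(e_k,\cdot)$, so that
$\E_k\|\varphi_k\|_*^2\le C(1+\|e_k\|^2)$. We integrate $D_\theta$ along the segment
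from $\theta_k$ to $\theta_{k+1}$ and use~\eqref{nearlinear}. This gives
\[
  e_{k+1}-e_k=\tau K\varphi_k+r_k,\qquad\|r_k\|\le C\tau\omega\|\varphi_k\|_*,
\]
where $\omega=\sqrt\tau/\rho+m^{-1/2}=o(\sqrt\tau)$. Consequently
\begin{equation}\label{balance}
  Q(e_{k+1})-Q(e_k)=-2\tau Q(e_k,Ke_k)+\tau^2Q(KZ_k)+U_k+U_k' .
\end{equation}
Here $U_k=2\tau Q(e_k,K\varphi_k+Ke_k)$ is a martingale difference, and
$U_k'=2Q(e_k,r_k)+Q(e_{k+1}-e_k)-Q(\tau KZ_k)$ satisfies
\[
  \E_k|U_k'|\le C_T\big(\tau\omega\|e_k\|+\tau^2\omega+\tau^2\|e_k\|\big)(1+\|e_k\|).
\]
By~\eqref{floor}, $\sum_{k<2n}\E|U_k'|=o(n\tau^2)=o(R^2)$. As long as
$|\theta_k-\theta_0|<\rho$, we have $\|e_k\|\le C\rho$ and therefore
$\E_kU_k^2\le C_T\tau^2\rho^2\|e_k\|^2$. The stopped martingale has variance at most
$C_T\tau\rho^2R^2=o(R^4)$. So the partial sums of $U_k$ are uniformly $o_P(R^2)$.

Let $A_l=\tau\sum_{k<l}a(e_k,w)^2$. We sum~\eqref{balance}, insert~\eqref{lyapunov}
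and apply the strong law of large numbers to $Q(KZ_k)$. Since $Q(e_0)=O(1)$, we
find, uniformly in $l\le2n$,
\[
  \big|A_l-l\tau^2S_T(w)+Q(e_l)\big|\le
  \|w_T\|^2\,\tau\sum_{k<2n}\|e_k\|^2+o_P(R^2).
\]
The factor multiplying $\|w_T\|^2$ is $O_P(R^2)$, independently of $T$. To remove
$Q(e_l)$, fix $\epsilon\in(0,1/4)$. By~\eqref{floor}, any interval of $\epsilon n$
indices in $[0,2n)$ contains an $l$ with $\|e_l\|^2=O_P(\tau/\epsilon)$. We choose
such indices on both sides of $n/2$ and of $n$, and use that $A_l$ is
nondecreasing. Letting $\tau\to0$, then $\epsilon\to0$ and $T\to\infty$, we obtain
$A_n/R^2\to S(w)$ and $A_{n/2}/R^2\to S(w)/2$ in probability. Hence
\[
  \frac2n\sum_{n/2\le k<n}a(e_k,w)^2=\tau\big(S(w)+o_P(1)\big).
\]
The choices $w=z$ and $w=\tilde z$, together with the triangle inequality for
$S^{1/2}$, give~\eqref{main:rms}.
\end{proof}

\begin{remark}[Mesh size and stopping criterion]
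By~\eqref{tail} and~\eqref{main:cauchy}, the limiting fraction of steps that
violate~\eqref{sat} is at most $2\varepsilon/(\pi\delta)$ for $\delta>\varepsilon$.
By~\eqref{epsbound}, the adjoint mesh is thus determined by the desired
\emph{relative} accuracy of the estimate and not by the accuracy of the network.
If $\nabla u$, $f$ and $g$ are bounded, \eqref{super} improves this to
$\varepsilon\le CH^r\|z-P_Hz\|$ for elements of degree $r$ on shape regular meshes.

For $\beta>0$, the limit law has positive density everywhere. Single estimates of
the wrong size or sign then occur with positive frequency. The root mean square
does not have this defect. For $\varepsilon<\delta<1$ it holds
\[
  \frac{\bar\eta}{1+\delta}\le\bar X\le\frac{\bar\eta}{1-\delta}
\]
with probability tending to one. The right side also bounds the error of the mean
of $J(u_{\theta_k})$ over $n/2\le k<n$.
\end{remark}

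\subsection{A network as adjoint solution}

In high dimensions no adjoint mesh is available. A second, different architecture
was recommended for this case in~\cite{MR}, whereas the same one is used
in~\cite{GR}. In the present setting the same architecture suffices.

\begin{corollary}[Asymptotic exactness]\label{cor:network}
Let $J$ be nondegenerate and given by square integrable densities in $\Omega$ and on
$\partial\Omega$. Assume~\eqref{regime} both for $u$ and for $z$. Train a second
network~\eqref{net} in the same way on the energy $\frac12a(v,v)-J(v)$, and use its
$k$-th iterate as $\tilde z$ in step $k$. If $k$ is drawn uniformly from
$\{0,\dots,n-1\}$, independently of the training, then
\[
  \eff_k=1+O_P(\sqrt\tau).
\]
\end{corollary}

\begin{proof}
Estimate~\eqref{main:apriori} applies to both networks. Hence
$|X_k-\eta_k|\le\|e_k\|\,\|z-\tilde z\|=O_P(\tau)$. The proof of
Theorem~\ref{thm:cauchy} identifies the limit of $X_L/\sqrt\tau$ itself. The
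argument of Step~3, applied to this variable, shows that $X_k/\sqrt\tau$ converges in
distribution to a normal variable with variance $S(z)>0$. So
$\sqrt\tau/X_k=O_P(1)$.
\end{proof}

\section{Training without sampling noise}\label{sec:exact}

We now replace $G_k$ in~\eqref{sgd} by the exact gradient $\bar G_k$ and keep the
networks~\eqref{net}. We consider the Laplace problem and describe the data by the
pair $(u,z)$. Every $u\in\Hc$ is the solution for the bounded data $f=-\Delta u$ and
$g=u+\lambda^{-1}\partial_nu$.

\begin{theorem}[Failure for exact gradients]\label{thm:exact}
Let $V_H\subset V$ be finite dimensional and not contained in $C^1(\Omega)$, and let
$\tilde z=P_Hz$. Let $\tau_i\to0$ and $n_i\tau_i\to\infty$, and let $s\ge1$ be an
integer. There is a dense $G_\delta$ set of pairs $(u,z)\in\Hc\times H^s(\Omega)$ with
the following property. For $\zeta=\pm\infty$, and if $s=1$ also for every
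$\zeta\in\R$, there are a subsequence and numbers $m_i$ such that, for all widths
$m\ge m_i$,
\[
  \eff_k\to\zeta\qquad\text{in probability, uniformly for }n_i/2\le k<n_i .
\]
\end{theorem}

\begin{proof}
Fix $i$. During $n_i$ steps the iterates stay in a ball around $\theta_0$ whose
radius is bounded as $m\to\infty$. This follows by induction from
$|\theta_{k+1}-\theta_k|\le\tau_i\|D_k\|\,\|e_k\|$ and Lemma~\ref{lem:net}. By the
same lemma, $e_k\to(I-\tau_iK)^ku$ in probability for $k\le n_i$ as $m\to\infty$. It
is therefore enough to prove the assertion for $e_k=(I-\tau_iK)^ku$, with
$X_k\neq0$ for the steps in question.

For an open set $U\subset\R$, let $O_i(U)$ be the set of pairs $(u,z)$ for which this
linear iteration satisfies $X_k\ne0$ and $\eff_k\in U$ whenever $n_i/2\le k<n_i$. It
is open. Let $U$ be a half-line with a rational endpoint or, if $s=1$, also any
interval with rational endpoints. We claim that $\bigcup_{i\ge i_0}O_i(U)$ is dense
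for each $i_0$. Baire's theorem and a diagonal argument then give the assertion.

Let $v_j$ be an orthonormal basis of $V$ with $Kv_j=\kappa_jv_j$ and
$0<\kappa_j\to0$. The span of the $v_j$ is dense in $\Hc$ and hence in $H^s$. Since
$P_HH^s=V_H$, the functions $z$ with $P_Hz\in C^1(\Omega)$ form a proper closed
subspace of $H^s$. So it suffices to approximate pairs $(u_0,z_0)$ of finite
combinations of the $v_j$ for which $P_Hz_0\notin C^1(\Omega)$.

The $v_j$ are smooth. Therefore $b_j:=a(P_Hz_0,v_j)$ is nonzero for infinitely many
$j$. Choose such a $j$ for which $\kappa_j$ is smaller than all eigenvalues that occur
in $u_0$ and $z_0$, and put
\[
  u=u_0+\alpha'v_j,\qquad z=z_0+\alpha v_j,\qquad\alpha,\alpha'\ne0 .
\]
Since $n_i\tau_i\to\infty$, we have $(1-\tau_i\kappa_j)^{-k}e_k\to\alpha'v_j$ uniformly
for $k\ge n_i/2$. Thus $X_k\ne0$ for large $i$, and uniformly in these $k$
\[
  \eff_k\to\frac{a(v_j,P_Hz)}{a(v_j,z)}=\frac{b_j}{\alpha}+\|P_Hv_j\|^2 .
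\]
The number $\alpha'$ can be arbitrarily small. If $U$ is a half-line, the limit lies
in $U$ for all small $\alpha$ of a suitable sign. If $s=1$, pick
$\zeta_0\in U\setminus\{0\}$ and $\alpha=b_j/(\zeta_0-\|P_Hv_j\|^2)$, so that the limit
equals $\zeta_0$. As $b_j\to0$ and $P_Hv_j\to0$, the distance $\|z-z_0\|=|\alpha|$ is
arbitrarily small for large $j$. This proves the claim.
\end{proof}

For $\zeta=0$ we get $\bar\eta/\bar X\to0$, so that even the averaged stopping
criterion underestimates the error by an unbounded factor. For $\zeta=-\infty$ the
estimate has the wrong sign in every step of the second half of the training, and
this occurs for adjoint solutions of any finite smoothness.

The comparison with Theorem~\ref{thm:main} concerns the same problems. Constant
functions $u$ and eigenfunctions $z$ of $K$ form meagre sets, so the generic pair is
nondegenerate by Lemma~\ref{lem:nondeg}. If $n_i\tau_i^2\to\infty$ and the widths are
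large enough, both theorems apply to the same data, networks, step sizes, numbers of
steps and adjoint mesh. The two runs differ only in whether the energy is sampled.

\section{Conclusion}\label{sec:conc}

For wide networks trained with stochastic gradients under the
conditions~\eqref{regime}, and for nondegenerate functionals, the saturation property
of the DWR estimator can be proved and need not be assumed. One sufficiently accurate
adjoint approximation serves for arbitrarily small network errors, the effectivity
index follows an explicit Cauchy law, and the root mean square of the estimator gives
two-sided error bounds with probability tending to one. With exact gradients these
conclusions fail for generic data of the Laplace problem.

The analysis has limits. We have shown that the training reaches the noise level
only for networks that stay close to their linearization. For other architectures the
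ratio between error and noise level enters the bound of Theorem~\ref{thm:freq} and
the assumptions of Theorem~\ref{thm:cauchy}. Theorem~\ref{thm:main} is asymptotic, and
its constants depend on the dimension and on the penalty parameters. Point values
have to be replaced by local averages, and the Adam optimizer used in the experiments
of~\cite{MR} is not covered.

\end{document}
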